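# A *p* log *p* Barrier for Feature Selection with Martingale Data

Claude

*Autonomous unpublished manuscript*

## Abstract

General-purpose feature selection methods, such as the e-values of Majumdar and Chatterjee, accommodate dependent data by assuming that the scores form a martingale. We study what this assumption costs when the number of features $p$ grows with the sample size $n$ and the sampling rule is unknown. For every energy function satisfying a smoothness and a nondegeneracy condition, an i.i.d. sample is nearly indistinguishable from a mixture of martingale models in which a chosen coefficient has moved by $ce^{-Cn/p}$. Root-$n$ inference therefore needs $n\gtrsim p\log p$. For regular generalized linear models with features of norm $O(\sqrt p)$, and $n\ge Cp$, the largest shift that can be hidden is of order $n^{-1/2}+e^{-\Theta(n/p)}$.

For least squares we find the exact exponent. Suppose the data are conditionally sub-Gaussian, $\|x_t\|^2\le p$, and the conditional second moments of the features are at least $\mu I$, where $0<\mu<1$. For $n\ge Cp$, the minimax signal strength for exact selection is
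$$\sqrt{(\log p)/n}+e^{-\mu n/(2p)},$$
up to constants and an arbitrarily small relative change in the exponent. The rate for independent data is thus regained at a sharp threshold, $n=\mu^{-1}p\log p$.

## 1. Introduction

Many feature selection problems involve dependent observations. Regressors respond to past shocks, experimenters react to earlier outcomes, and populations drift. A method that requires no model of this dependence is attractive. Majumdar & Chatterjee (2022) proposed such a method. They fit the full model once by minimizing a sum of energy functions, approximate its sampling distribution by the generalized bootstrap, and score each feature by an e-value. Their theory replaces independence by the assumption that the scores at the true parameter are martingale differences. This is also a standard assumption in stochastic regression and time series analysis.

In fixed dimension, and under regularity conditions, the replacement does not change the rate of convergence. Feature selection is usually applied with many features, however, and their first experiment already has $n=5p$. Can any method select features under the martingale assumption as well as it could under independence?

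In this paper we show that this is impossible unless $n$ is at least of order $p\log p$. The obstruction holds for a general class of energy functions, and for processes whose conditional laws are arbitrarily close to one fixed distribution. It limits every procedure that is valid under the martingale assumption, *even when the data happen to be i.i.d.* When $n$ is proportional to $p$, a coefficient can have a $t$-statistic of order $\sqrt n$ and still be undetectable by any such procedure.

For least squares with a well-conditioned sub-Gaussian design we locate the transition exactly. The table gives the order of the smallest signal that permits exact selection. Here $\mu$ bounds the conditional second moments from below, and $a$ is fixed.

| Sample size | Gaussian errors independent of the design | Martingale data |
|---|---|---|
| $n=ap$, $a$ large | $\sqrt{(\log p)/n}$ | bounded away from zero |
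| $n=ap\log p$, $a\mu<1$ | $\sqrt{(\log p)/n}$ | $p^{-a\mu/2+o(1)}$ |
| $n=ap\log p$, $a\mu>1$ | $\sqrt{(\log p)/n}$ | $\sqrt{(\log p)/n}$ |

**How dependence hides a feature.** Suppose we want to conceal a shift in one coefficient. We secretly perturb the other coefficients in a random direction $u$. We then correlate the features with $u$, so that the two changes cancel in the mean score. This leaks information about $u$ and moves the observer's posterior mean, a movement that must be concealed at the next step. Since $u$ contains order $p$ bits, the discrepancy grows only by a factor $1+O(1/p)$ per observation. An initial shift of size $e^{-Cn/p}$ therefore stays hidden for all $n$ steps.

## 2. Related work

For independent data, the limits of support recovery are studied by Wainwright (2009) and Gao & Aragam (2025). For i.i.d. Z-estimation, Lin et al. (2024) show that the plug-in estimator can need $n\gg p^2$, while the jackknife works from about $n\gg p^{3/2}$. Those barriers concern particular estimators. Ours applies to all procedures.

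Least squares with martingale errors goes back to Lai & Wei (1982). The generalized bootstrap for martingale estimating equations is due to Chatterjee & Bose (2005). Shen et al. (2026) give recent guarantees for stochastic gradient methods with dependent data. Three lines of work are closest to ours.

Khamaru et al. (2021) prove that arbitrary adaptive sampling can inflate the squared error of one coefficient by a factor $p\log n$; see also Lattimore (2023). Their design is deterministic in all but one coordinate, so it does not explore every direction at every step. Lin et al. (2023) reduce the dimension factor when only a few features are adaptive. Our lower bounds hold with uniform exploration, and even with arbitrarily weak dependence at each step.

Mikusheva & Sølvsten (2025) show that least squares can be inconsistent under weak exogeneity with many regressors. They correct it when the feedback has a restricted linear form. Theorem 5.4 shows that, for unrestricted feedback and $n\asymp p$, no estimator is uniformly consistent.

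Deshpande et al. (2018) introduced online decorrelation, whose bias decays exponentially under an exploration condition. The contraction is that of the randomized Kaczmarz method (Strohmer & Vershynin, 2009). Our upper bounds use their recursion with a different step size. Our main contribution is the converse: the exponential term is unavoidable, and for least squares the Kaczmarz exponent is the information-theoretic one.

The lower bounds compare mixtures, as is classical (Tsybakov, 2009). An informed party whose actions are disguised as noise appears in Kyle (1985), and control of a posterior through its moving mean is in the spirit of Eldan (2013). Our notion of closeness to an i.i.d. law follows Santha & Vazirani (1986).

## 3. Preliminaries

We observe $Z_1,\dots,Z_n$ in a Euclidean space and put $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$. The energy function is $\psi(\theta,z)$, $\theta\in\mathbb R^p$, and its score is $g(\theta,z)=\nabla_\theta\psi(\theta,z)$. We write $\|\cdot\|$ for Euclidean and operator norms and $\mathbf e_j$ for the coordinate vectors. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters of a statement, never on $n$ or $p$.

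**Models and their characterization.**

**Definition 3.1.** A law $P$ of the sample is a *martingale model with parameter $\theta$* if $\mathbb E_P[g(\theta,Z_t)\mid\mathcal F_{t-1}]=0$ for all $t$. It is *$\varepsilon$-close* to a distribution $Q$ if every conditional law of $Z_t$ given $\mathcal F_{t-1}$ has a density with respect to $Q$ with values in $[1-\varepsilon,1+\varepsilon]$.

For convex $\psi$, this $\theta$ minimizes the expected total energy, so it is the true parameter of Majumdar & Chatterjee (2022). Closeness transfers moment bounds, and curvature bounds for convex energies, from $Q$ to all conditional laws.

**Regular energies.** Fix $Q$. Let $\bar g(\theta)=\mathbb E_Q\,g(\theta,Z)$, and suppose $\bar g(\theta_*)=0$. For constants $0<\kappa\le1\le K$, we require the following whenever $\theta,\theta'$ are within distance $\kappa$ of $\theta_*$.

- **(B1)** *Smoothness.* The score is integrable, and there is a matrix $H$ with $\|H\|\le K$ such that
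$$\|\bar g(\theta)-H(\theta-\theta_*)\|\le K\|\theta-\theta_*\|^2.$$
- **(B2)** *Nondegeneracy.* For all $w,w'\in\mathbb R^p$,
$$\mathbb E_Q\big|w^\top g(\theta,Z)-w'^\top g(\theta',Z)\big|\ge\kappa\big(\|w-w'\|+\|w\|\,\|\theta-\theta'\|\big).$$

Condition (B2) says that the score and the Hessian both fluctuate and cannot cancel each other. Some such condition is necessary. For $g(\theta,z)=\theta-z$ it fails, and a sample mean with bounded conditional variances is root-$n$ accurate in each coordinate, whatever $p$ is.

**Regression models.** Our main examples have $z=(x,y)$ and $g(\theta,z)=x\{f(x^\top\theta)-y\}$. Put $\xi=y-f(x^\top\theta_*)$. For a constant $L\ge1$, consider these conditions.

- **(R1)** $0\le f'\le L$, $|f''|\le L$, and $Q\{f'(x^\top\theta_*)\ge1/L\}\ge1/L$.
- **(R2)** $\mathbb E_Q[\xi\mid x]=0$, $\mathbb E_Q e^{\xi^2/L^2}\le2$, and $Q\{|\xi|\ge1/L\}\ge1/L$.
- **(R3)** For unit vectors $v$ and all $s>0$, $\mathbb E_Q e^{(v^\top x)^2/L^2}\le2$ and $Q\{|v^\top x|\le s\}\le Ls$.

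These cover least squares, and logistic regression with bounded $\|\theta_*\|$, when the features are standard Gaussian or uniform on a fixed centered cube.

**Lemma 3.2.** *Conditions (R1)–(R3) imply (B1), (B2) and $H\succeq cI$, with constants depending only on $L$.*

For dependent designs we use the following conditions.

- **(D1)** $\|x_t\|^2\le p$ and $\mathbb E[x_tx_t^\top\mid\mathcal F_{t-1}]\succeq\mu I$.
- **(D2)** $\mathbb E[e^{(v^\top x_t)^2/L^2}\mid\mathcal F_{t-1}]\le2$ for every unit vector $v$.

## 4. The decorrelation framework

### 4.1 Predictable weights

Fix $\varepsilon\in(0,1)$ and put $B=32/(\mu\varepsilon)$. Starting from an $\mathcal F_0$-measurable unit vector $v_0$, define
$$\eta_t=\min\Big\{\frac1p,\frac{B}{n\|v_{t-1}\|}\Big\},\qquad a_t=\eta_tv_{t-1},\qquad v_t=v_{t-1}-x_tx_t^\top a_t.\tag{1}$$
Each $a_t$ is $\mathcal F_{t-1}$-measurable and has norm at most $B/n$.

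**Lemma 4.1.** *Under (D1) and (D2), with probability at least $1-Ce^{-cn}$,*
$$\|v_n\|\le e^{-(1-\varepsilon)\mu n/(2p)}.$$

### 4.2 Selection from a single fit

For least squares, the following procedure uses one model fit and $O(np^2)$ further operations.

> **Algorithm 1. Selection at signal level $\beta$**
> 1. Compute the full model least squares estimate $\hat\theta$.
> 2. For $j=1,\dots,p$, run (1) from $v_0=\mathbf e_j$, and set $\tilde\theta_j=\hat\theta_j+\sum_t a_t^\top x_t(y_t-x_t^\top\hat\theta)$.
> 3. Return $\{j:|\tilde\theta_j|>\beta/2\}$.

## 5. Theoretical results

Our first result applies at every regular i.i.d. law. It uses neither convexity nor a regression structure.

**Theorem 5.1.** *Assume (B1) and (B2). Let $A=80K/\kappa$, $p\ge2A^2$, $\varepsilon\in(0,1/2]$, and*
$$\delta_{n,p}=\frac{\varepsilon^3}{2A^2}\exp\Big(-\frac{8A^2n}{p}\Big).$$
*Take any set $T$ of at most $p/2$ features and any vector $d$ with $\|d\|\le\delta_{n,p}$. There is a finite family $\{P_\theta:\theta\in\Theta\}$ such that:*

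1. *each $P_\theta$ is a martingale model with parameter $\theta$ and is $\varepsilon$-close to $Q$;*
2. *each $\theta\in\Theta$ satisfies $\|\theta-\theta_*\|\le\kappa$ and $\theta_j=\theta_{*j}+d_j$ for all $j\in T$;*
3. $\mathrm{TV}\big(|\Theta|^{-1}\sum_\theta P_\theta,\;Q^{\otimes n}\big)\le\varepsilon$.

Weak features can thus be inserted or deleted with almost no change in the law of the data.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $\mathcal P$ be the set of martingale models that are $\varepsilon$-close to $Q$.*

*(a) Suppose a procedure selects feature $j$ with probability at most $\alpha$ under every model in $\mathcal P$ with $\theta_j=0$. If $|\theta_{*j}|\le\delta_{n,p}$, then under $Q^{\otimes n}$ it selects $j$ with probability at most $\alpha+\varepsilon$.*

*(b) Suppose an interval for $\theta_j$ has coverage at least $1-\alpha$ throughout $\mathcal P$. Under $Q^{\otimes n}$, its length is at least $2\delta_{n,p}$ with probability at least $1-2\alpha-2\varepsilon$.*

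For fixed $A$ and $\varepsilon$, the shift $\delta_{n,p}$ is bounded away from zero when $n=O(p)$. It equals $p^{-o(1)}$ when $n=o(p\log p)$.

The hard processes can also be made stationary. Apply the theorem with horizon $\lceil n/\varepsilon\rceil$, concatenate independent copies of each $P_\theta$, and choose the time origin uniformly within a block. The observed window crosses a block boundary with probability at most $\varepsilon$. Hence conclusions 1 and 2 persist for the correspondingly smaller shift, and conclusion 3 holds with $2\varepsilon$.

We next show that the exponential form is correct. Let $\delta^*(Q)$ be the infimum of those $\delta$ for which some test has both of these properties:

- it accepts with probability at least $0.9$ under $Q^{\otimes n}$;
- it rejects with probability at least $0.9$ under every martingale model that is $1/2$-close to $Q$ and has $\|\theta-\theta_*\|\le1$ and $|\theta_1-\theta_{*1}|\ge\delta$.

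**Theorem 5.3.** *Assume (R1)–(R3) and $\|x\|^2\le Lp$. For $p\ge C$ and $n\ge Cp$,*
$$c\big(n^{-1/2}+e^{-Cn/p}\big)\le\delta^*(Q)\le C\big(n^{-1/2}+e^{-cn/p}\big).$$

The models of Theorem 5.1 satisfy the score condition, but need not have a correctly specified response distribution. The barrier remains when they do.

**Theorem 5.4.** *Fix $\mu,\varepsilon\in(0,1)$. Let the error law be that of $\sigma N$, where $N$ is standard normal, $\sigma>0$ is independent of $N$, and $\mathbb E\sigma^{-2}<\infty$. Suppose $C\le p\le n\le p^2$ and*
$$0<\delta\le c\,e^{-(1+\varepsilon)\mu n/(2p)}.$$
*Consider the models $y_t=x_t^\top\theta+\xi_t$ in which $\|\theta\|\le1$, the design satisfies (D1) and (D2) with $L=10$, and $\xi_t$ has the given law and is independent of $(x_t,\mathcal F_{t-1})$. There are two mixtures of such models, one with $\theta_1=0$ and one with $\theta_1=\delta$, at total variation distance at most $1/4$.*

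*The same conclusion holds for correctly specified probit and logistic regression.*

Finally we turn to exact selection. Let $\mathcal L$ be the class of martingale models for least squares that satisfy (D1), (D2) and $\mathbb E[e^{\xi_t^2/L^2}\mid\mathcal F_{t-1}]\le2$, where $\xi_t=y_t-x_t^\top\theta$. Let $\mathcal G\subset\mathcal L$ consist of those in which $\xi_t$ is standard normal and independent of $(x_t,\mathcal F_{t-1})$.

For a class $\mathcal P$, let $\beta^*(\mathcal P)$ be the infimum of those $\beta$ for which some procedure recovers $\operatorname{supp}(\theta)$ with probability at least $3/4$, under every model in $\mathcal P$ whose nonzero coefficients have magnitude at least $\beta$.

**Theorem 5.5.** *Fix $\mu,\varepsilon\in(0,1)$ and $L\ge10$. For $p\ge C$ and $n\ge Cp$,*
$$c\Big(\sqrt{\tfrac{\log p}{n}}+e^{-(1+\varepsilon)\mu n/(2p)}\Big)\le\beta^*(\mathcal G)\le\beta^*(\mathcal L)\le C\Big(\sqrt{\tfrac{\log p}{n}}+e^{-(1-\varepsilon)\mu n/(2p)}\Big).$$
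*Algorithm 1 attains the upper bound. In particular, if $n\sim ap\log p$ with $a>0$ fixed, both thresholds equal*
$$p^{-\min(a\mu,\,1)/2+o(1)}.$$

If the Gaussian errors are independent of the *entire* design, then $\hat\theta$ is conditionally normal, and thresholding it attains $\sqrt{(\log p)/n}$ for all $n\ge Cp$. The exponential term is therefore the price of feedback from past errors to future features.

## 6. Conclusion

The martingale assumption carries a dimensional cost that no resampling scheme or bias correction can remove. Under (B1) and (B2), resolving one coefficient to a small accuracy $\delta$ requires at least order $p\log(1/\delta)$ observations. For least squares, one fit followed by online decorrelation attains the optimal exponent.

Our lower bounds concern an unknown sampling rule, which may vary with $\theta$ and use the whole past. They make no claim about known sampling rules, rapidly mixing data, or sparse nuisance coefficients. For nonquadratic energies, the test in Theorem 5.3 uses $\theta_*$. We have not shown that a single estimator attains that rate for all parameters.

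# Appendix

## A. Accuracy of online decorrelation

We use the martingale Bernstein inequality (Wainwright, 2019, Theorem 2.19) in the following form. If $X_1,\dots,X_m$ are adapted and $\mathbb E[e^{|X_t|/b}\mid\mathcal F_{t-1}]\le2$, then
$$\mathbb P\Big\{\Big|\sum_t\big(X_t-\mathbb E[X_t\mid\mathcal F_{t-1}]\big)\Big|>s\Big\}\le2\exp\Big(-c\min\Big\{\frac{s^2}{mb^2},\frac sb\Big\}\Big).\tag{2}$$

**Proof of Lemma 4.1.** We may assume $n\ge4/\varepsilon$. Put $q_t=(x_t^\top v_{t-1})^2/\|v_{t-1}\|^2$, using a fixed unit vector in place of $v_{t-1}$ if it vanishes. Since $\eta_t\|x_t\|^2\le1$,
$$\|v_t\|^2\le(1-\eta_tq_t)\|v_{t-1}\|^2.\tag{3}$$
In particular, $\eta_t$ is nondecreasing. Let $N=\lceil\varepsilon n/4\rceil\le\varepsilon n/2$. By (D1), (D2) and (2), with probability at least $1-Ce^{-cn}$,
$$\sum_{t\le N}q_t\ge\mu N/2,\qquad\sum_{t>N}q_t\ge(1-\varepsilon)\mu n.$$

Work on this event, and suppose $\eta_N<1/p$. Then $\eta_t\|v_{t-1}\|=B/n$ for every $t\le N$, so (3) gives $\|v_t\|\le\|v_{t-1}\|-Bq_t/(2n)$. Summing yields $1\ge B\mu\varepsilon/16=2$, a contradiction. Hence $\eta_t=1/p$ for $t>N$, and $\|v_n\|^2\le\exp(-\sum_{t>N}q_t/p)$. ∎

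## B. Theoretical proofs

For an integrable random variable $R$ and a constant $b$, the triangle inequality gives
$$\mathbb E|R|\le2\,\mathbb E|R+b|+|\mathbb ER|.\tag{4}$$

### B.1 Proofs of main results

**Proof of Theorem 5.1.** The proof has three parts: the choice of a prior, the construction of the models, and a bound on the information that they leak.

*Part 1: the prior.* Put $r=\delta_{n,p}^{1/2}$ and $q=|T^c|\ge p/2$. Let $\Theta$ consist of the points
$$\theta=\theta_*+d+ru,\qquad u_T=0,\qquad u_{T^c}\in\{\pm q^{-1/2}\}^{T^c}.$$
Then $\|u\|=1$ and $\|\theta-\theta_*\|\le2r\le\kappa$, which gives conclusion 2. Let $\pi_0$ be uniform on $\Theta$. For a distribution $\pi$ on $\Theta$, define
$$s(\pi)=r^2+\frac4p\,\mathrm{KL}(\pi\,\|\,\pi_0),\qquad \bar s=\frac{\varepsilon^2}{2A^2}.$$
The main step is the following lemma, proved in Section B.2.

**Lemma B.1.** *If $\pi$ has full support and $s(\pi)\le\bar s$, there is a function $\phi_\pi(\theta,z)$, jointly measurable in $(\pi,z)$, such that $\phi_\pi^2\le2A^2s(\pi)$ and*
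$$\sum_\theta\pi(\theta)\phi_\pi(\theta,z)=0,\qquad \int\phi_\pi(\theta,z)\,Q(dz)=0,\qquad\int\{1+\phi_\pi(\theta,z)\}\,g(\theta,z)\,Q(dz)=0.\tag{5}$$

*Part 2: the models.* Draw $\theta\sim\pi_0$. Let $\pi_t$ be its posterior given $Z_1,\dots,Z_t$, and let $\tau$ be the first $t$ with $s(\pi_t)>\bar s$. Given $\theta$ and the past, draw $Z_t$ with $Q$-density
$$1+\phi_{\pi_{t-1}}(\theta,\cdot)\quad\text{if }t\le\tau,\qquad\qquad1+\phi_{\pi_0}(\theta,\cdot)\quad\text{if }t>\tau.$$
These densities lie in $[1-\varepsilon,1+\varepsilon]$. All posteriors therefore have full support, and the recursion is well defined. Let $P_\theta$ be the law of the sample given $\theta$. The last two identities in (5) give conclusion 1.

By the first identity, the law of $Z_t$ given only the past is exactly $Q$ on $\{t\le\tau\}$. The mixture can thus be coupled with $Q^{\otimes n}$ so that the samples agree unless $\tau<n$.

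*Part 3: the leak.* On $\{t\le\tau\}$, write $\phi=\phi_{\pi_{t-1}}$. Bayes' rule gives $\pi_t(\theta)=\pi_{t-1}(\theta)\{1+\phi(\theta,Z_t)\}$. Using $\log(1+\phi)\le\phi$ and (5),
$$\begin{aligned}\mathbb E[\mathrm{KL}(\pi_t\|\pi_0)\mid\mathcal F_{t-1}]-\mathrm{KL}(\pi_{t-1}\|\pi_0)&=\sum_\theta\pi_{t-1}(\theta)\int(1+\phi)\log(1+\phi)\,dQ\\&\le2A^2s(\pi_{t-1}).\end{aligned}$$
It follows that
$$\mathbb E\,s(\pi_{t\wedge\tau})\le(1+8A^2/p)\,\mathbb E\,s(\pi_{(t-1)\wedge\tau}).$$
Since $s(\pi_0)=r^2$, Markov's inequality gives $\mathbb P(\tau<n)\le r^2e^{8A^2n/p}/\bar s=\varepsilon$. ∎

**Proof of Corollary 5.2.** Take $T=\{j\}$. For (a), use $d=-\theta_{*j}\mathbf e_j$ and average the selection probability over the family. For (b), use $d=\pm\delta_{n,p}\mathbf e_j$. Under $Q^{\otimes n}$, each of the points $\theta_{*j}\pm\delta_{n,p}$ is then covered with probability at least $1-\alpha-\varepsilon$. ∎

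**Proof of Theorem 5.3.**

*Lower bound.* The exponential term follows from Lemma 3.2 and Theorem 5.1 with $\varepsilon=1/2$.

For the other term, take $\theta=\theta_*+c_1n^{-1/2}\mathbf e_1$ with $c_1$ small. Then $\|\bar g(\theta)\|\le2Kc_1n^{-1/2}\le\kappa/2$. Condition (B2) with $w'=0$, together with (4), gives
$$\kappa\|w\|\le4\,\mathbb E_Q|w^\top g(\theta,Z)+b|\quad\text{for all }w,b.$$
So the functional $w^\top g(\theta,\cdot)+b\mapsto-w^\top\bar g(\theta)$ has norm at most $Cc_1n^{-1/2}$ on this subspace of $L^1(Q)$. By the Hahn–Banach theorem it is represented by a function $\phi$ with $|\phi|\le Cc_1n^{-1/2}$. Independent draws from $(1+\phi)Q$ form a martingale model with parameter $\theta$ that is $1/2$-close to $Q$. Its $\chi^2$ divergence from $Q^{\otimes n}$ is at most $e^{C^2c_1^2}-1$, which is small.

*Upper bound.* Consider any martingale model that is $1/2$-close to $Q$, with $h=\theta_*-\theta$ of norm at most one. This includes $Q^{\otimes n}$, for which $h=0$. Put
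$$N=\lfloor n/2\rfloor,\qquad\omega=\sqrt{p/n},\qquad V=N^{-1}\sum_{t\le N}g(\theta_*,Z_t).$$

Let $J(h)=\mathbb E_Q\big[x^\top h\{f(x^\top\theta_*)-f(x^\top\theta_*-x^\top h)\}\big]$. By Lemma 3.2, $J(h)\ge c\|h\|^2$ in a ball of constant radius. Since $f$ is nondecreasing, $J(sh)/s$ is nondecreasing in $s>0$, so the bound extends to $\|h\|\le1$. The integrand is nonnegative, so the bound also holds, with $c/2$, under every conditional law.

The conditional mean of $g(\theta_*,Z_t)$ equals that of $x_t\{f(x_t^\top\theta_*)-f(x_t^\top\theta)\}$, and has norm at most $C\|h\|$. Its conditional covariance is at most $CI$. Thus, with probability at least $0.99$,
$$\|V\|\le C(\omega+\|h\|),\qquad V^\top h\ge c\|h\|^2-C\|h\|n^{-1/2}.\tag{6}$$

On the remaining observations, the vectors $\tilde x_t=L^{-1}f'(x_t^\top\theta_*)^{1/2}x_t$ satisfy (D1) and (D2), with constants depending only on $L$. For an $\mathcal F_N$-measurable vector $v\ne0$, run (1) on these vectors from $v/\|v\|$, with $\varepsilon=1/2$. Set $S(0)=0$ and
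$$S(v)=L^{-2}\|v\|\sum_{t>N}a_t^\top g(\theta_*,Z_t).$$
Taylor's theorem gives
$$g(\theta_*,Z_t)=g(\theta,Z_t)+L^2\tilde x_t\tilde x_t^\top h+x_tR_t,\qquad|R_t|\le L(x_t^\top h)^2/2.$$
Condition on $\mathcal F_N$. The first term contributes to $S(v)$ a martingale of variance at most $C\|v\|^2/n$. The second term telescopes by (1). The third contributes at most $C\|v\|\|h\|^2$ in expected absolute value. Put $\lambda=e^{-cn/p}$. By Lemma 4.1, with probability at least $0.99$,
$$|S(v)-v^\top h|\le C\|v\|\big(n^{-1/2}+\lambda\|h\|+\|h\|^2\big).\tag{7}$$

Accept exactly when
$$\|V\|\le C_1\omega,\qquad|S(V)|\le C_1\omega n^{-1/2},\qquad|S(\mathbf e_1)|\le C_1n^{-1/2}.$$
Work on the event, of probability at least $0.97$, that (6) holds and (7) holds for $v=V$ and $v=\mathbf e_1$. If $h=0$ and $C_1$ is large, the test accepts. For general $h$, acceptance implies
$$c\|h\|^2\le C\|h\|n^{-1/2}+C\omega\big(n^{-1/2}+\lambda\|h\|+\|h\|^2\big).$$
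For $n/p$ large, the last term can be absorbed on the left, and we obtain $\|h\|^2\le C(n^{-1/2}+\lambda^2)$. Then (7) with $v=\mathbf e_1$ gives $|h_1|\le C(n^{-1/2}+\lambda^2)$. Every larger shift is therefore rejected. ∎

**Proof of Theorem 5.4.** We construct two Gaussian experiments with exactly the same data law, and then modify them on an event of small probability.

Choose constants
$$\mu<\nu<\min\{1,(1+\varepsilon)\mu\},\qquad\tfrac12<\gamma<1,\qquad0<\eta<1-\nu,$$
such that $\gamma(\sqrt\nu-3\eta)>\sqrt\mu$. Put
$$b=\mathbb E\sigma^{-2},\qquad M=\frac{4(4+32b)}{\eta},\qquad D=\frac{\eta p}{2n\sqrt M}.$$
The covariance operators $V_t$ below act on $E=\mathbf e_1^\perp$, and their inverses are taken on $E$.

*Part 1: two experiments with the same law.* Index the experiments by $\varsigma\in\{-1,1\}$. Draw $\theta\sim\mathcal N(m_0+\varsigma\Delta_0,V_0)$, where
$$m_0=\Delta_0=(\delta/2)\mathbf e_1,\qquad V_0=(4n)^{-1}I_E.$$
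Thus $\theta_1$ is $0$ or $\delta$, according to the sign. At time $t$ we reveal an extended observation $(\zeta_t,\sigma_t,y_t)$, and the extended history determines $x_t$. We show inductively that the posterior is $\mathcal N(m_t+\varsigma\Delta_t,V_t)$, where $m_t,\Delta_t,V_t$ are functions of that history which do not involve $\varsigma$.

Let $\tau$ be the first $t\ge0$ with $\|\Delta_t\|>D$ or $\sum_{s\le t}\sigma_s^{-2}>32bn$. After $\tau$, both experiments output zeros. For $t\le\tau\wedge n$, put
$$u_t=\Delta_{t-1}/\|\Delta_{t-1}\|,\qquad c_t=\sqrt\nu\,\|\Delta_{t-1}\|/p.$$
Let $\Pi_t'$ be the spectral projection of $V_{t-1}$ for eigenvalues at least $1/(Mn)$. Let $\Pi_t$ project onto $\operatorname{range}(\Pi_t')\cap u_t^\perp$. The definition of $\tau$ gives
$$c_t^2Mn\le\eta^2/(4n).\tag{8}$$
Given $\theta$ and the past, draw $\zeta_t\sim\mathcal N(h_t,\Gamma_t)$, where
$$h_t=-\varsigma c_t\Pi_tV_{t-1}^{-1}(\theta-m_{t-1}-\varsigma\Delta_{t-1}),\qquad\Gamma_t=I-u_tu_t^\top-c_t^2\Pi_tV_{t-1}^{-1}\Pi_t.$$
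By (8),
$$(1-\eta)(I-u_tu_t^\top)\preceq\Gamma_t\preceq I-u_tu_t^\top.\tag{9}$$

Given only the past, $(\theta,\zeta_t)$ is jointly Gaussian, with $\zeta_t\sim\mathcal N(0,I-u_tu_t^\top)$ and $\operatorname{Cov}(\theta,\zeta_t)=-\varsigma c_t\Pi_t$. After $\zeta_t$ is observed, the posterior is therefore $\mathcal N(m_{t-1}+\varsigma\Delta_t,V_t')$, where
$$\Delta_t=\Delta_{t-1}-c_t\Pi_t\zeta_t,\qquad V_t'=V_{t-1}-c_t^2\Pi_t\succeq\Big(1-\frac1{4n}\Big)V_{t-1}.\tag{10}$$
The inequality uses $\Pi_t\preceq\Pi_t'\preceq MnV_{t-1}$ and (8).

Now define
$$\lambda_t=\|\Pi_t\zeta_t\|^2/p,\qquad\tilde x_t=\zeta_t+\sqrt\nu\,\lambda_tu_t,\qquad x_t=\gamma\tilde x_t\,\mathbf 1\{\gamma^2\|\tilde x_t\|^2\le p\}.$$
Since $\zeta_t\perp u_t$ and $\Pi_tu_t=0$, we have the key identity
$$\tilde x_t^\top\Delta_t=\sqrt\nu\,\lambda_t\|\Delta_{t-1}\|-c_t\|\Pi_t\zeta_t\|^2=0.\tag{11}$$
Draw a fresh pair $(\sigma_t,N_t)$, and set $y_t=x_t^\top\theta+\sigma_tN_t$. By (11), the law of $y_t$ given the past, $\zeta_t$ and $\sigma_t$ is
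$$\mathcal N\big(x_t^\top m_{t-1},\ \sigma_t^2+x_t^\top V_t'x_t\big)$$
for both signs. Writing $\bar x_t$ for the projection of $x_t$ onto $E$, the Gaussian update is
$$m_t=m_{t-1}+\frac{V_t'x_t\,(y_t-x_t^\top m_{t-1})}{\sigma_t^2+x_t^\top V_t'x_t},\qquad V_t^{-1}=(V_t')^{-1}+\sigma_t^{-2}\bar x_t\bar x_t^\top.\tag{12}$$
It does not involve $\varsigma$. This completes the induction and shows that the two data laws coincide.

*Part 2: the design conditions.* Let $t\le\tau\wedge n$. By (10), (12) and $\|x_s\|^2\le p$,
$$\operatorname{tr}V_{t-1}^{-1}\le\tfrac43(4+32b)np=\eta Mnp/3.$$
Hence $\operatorname{rank}\Pi_t\ge p-2-\eta p/3\ge(1-\eta)p$ for large $p$.

Condition on $\theta$ and the extended past, and suppose that $\|h_t\|\le\eta$. By (9), $\mathbb E\lambda_t\in[1-2\eta,1]$ and $\operatorname{Var}\lambda_t=O(1/p)$. For a unit vector $v$, the variable $v^\top\tilde x_t$ is thus within $3\eta+o(1)$ in $L^2$ of
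$$v^\top(\zeta_t-h_t)+\sqrt\nu\,v^\top u_t.$$
This variable has second moment at least $\nu$, by (9) and $1-\eta\ge\nu$. Moreover, $v^\top\tilde x_t$ has a bounded fourth moment. The truncation has probability $o(1)$, because $\|\tilde x_t\|^2=\|\zeta_t\|^2+\nu\lambda_t^2\le(1+o_P(1))p$. All these estimates are uniform as $p\to\infty$. Therefore
$$\mathbb E(v^\top x_t)^2\ge\gamma^2(\sqrt\nu-3\eta)^2-o(1)\ge\mu,$$
which is (D1).

When $x_t\ne0$ we have $\lambda_t\le\gamma^{-2}$. So $|v^\top x_t|\le|v^\top(\zeta_t-h_t)|+3$, and
$$\mathbb Ee^{(v^\top x_t)^2/100}\le e^{0.18}(0.96)^{-1/2}<2,$$
which is (D2).

*Part 3: the modification.* For fixed $(\varsigma,\theta)$, follow the rule above until the first $t$ with $t>\tau$ or $\|h_t\|>\eta$. From then on, draw $x_t$ uniformly from $\{\pm1\}^p$ and keep the regression equation. If $\|\theta\|>1$, replace $\theta$ by $\theta_1\mathbf e_1$ and use this independent design throughout. Every resulting model satisfies the required conditions given the extended past, and hence given $\mathcal F_{t-1}$.

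We bound the probability of a modification in the experiment of Part 1. By (10),
$$\|\Delta_t\|^2=\|\Delta_{t-1}\|^2\big(1+\nu\|\Pi_t\zeta_t\|^2/p^2\big).$$
Thus $\mathbb E\|\Delta_{n\wedge\tau}\|^2\le\delta^2e^{\nu n/p}$. Since $\nu<(1+\varepsilon)\mu$, this is at most $D^2/32$ when the constant $c$ in the theorem is small. Two applications of Markov's inequality give $\mathbb P(\tau<n)\le1/16$.

Given the past, and on $\{t\le\tau\}$, the variable
$$W_t=\|V_{t-1}^{-1/2}(\theta-m_{t-1}-\varsigma\Delta_{t-1})\|^2$$
has the $\chi^2_{p-1}$ law. By (8), $\|h_t\|^2\le c_t^2MnW_t\le\eta^2$ whenever $W_t\le2p$. Likewise, $\|\theta\|\le1$ whenever $W_1\le2p$. These conditions fail with total probability at most $ne^{-cp}\le1/16$.

Each modified mixture is therefore within $1/8$ of the common law from Part 1. This proves the first assertion.

*Part 4: binary responses.* Replace $y_t$ by $\mathbf 1\{y_t>0\}$. This cannot increase total variation, and it preserves the design conditions. Taking $\sigma=1$ gives probit regression. The standard logistic law is that of $\sigma N$ with $\sigma/2$ Kolmogorov distributed (Andrews & Mallows, 1974). The Kolmogorov distribution function is $O(s^{-1}e^{-\pi^2/(8s^2)})$ as $s\downarrow0$, so $\mathbb E\sigma^{-2}<\infty$. This gives logistic regression. ∎

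**Proof of Theorem 5.5.**

*Lower bound.* For $n\le p^2$, apply Theorem 5.4 with $\sigma=1$. Add $\theta^\circ=(0,2,\dots,2)$ to every parameter, replacing $y_t$ by $y_t+x_t^\top\theta^\circ$. All nonzero coefficients now have magnitude at least $\delta$, and the two mixtures have different supports. Recovery with probability $3/4$ under both would force their distance to be at least $1/2$. Hence $\beta^*(\mathcal G)\ge\delta$. For $n>p^2$, the exponential term is $O(n^{-1/2})$ and can be dropped.

Next take an i.i.d. design uniform on $\{\pm1\}^p$ and the parameters $\beta\mathbf e_j$, $j\le p$. Each model has divergence $n\beta^2/2$ from the model with $\theta=0$. By Fano's inequality, the worst error probability is at least $1-(n\beta^2/2+\log2)/\log p$. This exceeds $1/4$ for $\beta^2=(\log p)/n$ and large $p$.

*Upper bound.* Apply (2) on a $1/4$-net of the unit sphere with at most $9^p$ points. For $n\ge Cp$, with probability at least $1-Ce^{-cn}$,
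$$n^{-1}\sum_tx_tx_t^\top\succeq\tfrac\mu2I,\qquad\Big\|n^{-1}\sum_tx_t\xi_t\Big\|\le\tfrac\mu2.$$
On this event $\|\hat\theta-\theta\|\le1$. Telescoping (1) gives
$$\tilde\theta_j-\theta_j=\sum_ta_t^\top x_t\xi_t+v_n^\top(\hat\theta-\theta).$$
The summands are martingale differences to which (2) applies with $b=BL^2/n$. The sum is therefore at most $C\sqrt{(\log p)/n}$ in absolute value, except with probability $2p^{-2}$. Lemma 4.1 and a union bound now give
$$\max_j|\tilde\theta_j-\theta_j|\le C\sqrt{(\log p)/n}+e^{-(1-\varepsilon)\mu n/(2p)}$$
with probability at least $1-2/p-Cpe^{-cn}\ge3/4$. Algorithm 1 is correct when $\beta$ exceeds twice this bound. The last assertion of the theorem follows because $\varepsilon$ is arbitrary. ∎

### B.2 Proofs of auxiliary results

**Proof of Lemma B.1.** Write
$$D=\mathrm{KL}(\pi\|\pi_0),\qquad m=\mathbb E_\pi u,\qquad\rho=\sup_{\|v\|=1}\mathbb E_\pi|v^\top u|.$$
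Since $\pi_0$ is a product measure, $D$ is at least the sum of the marginal divergences. Pinsker's inequality then gives $\|m\|^2\le2D/q\le4D/p$.

For a unit vector $v$, the Rademacher sum $\sqrt q\,v^\top u$ satisfies $\mathbb E_{\pi_0}e^{q(v^\top u)^2/4}\le\sqrt2$. The variational formula for relative entropy gives $\rho^2\le(8D+3)/p$. Using $s(\pi)\le1/(8A^2)$ and $p\ge2A^2$, we obtain
$$(r+\|m\|)^2\le2s(\pi),\qquad A(r+\rho)\le2,\qquad\|m\|\le\tfrac12.\tag{13}$$

Consider the subspace of $L^1(\pi\otimes Q)$ formed by the functions
$$F(\theta,z)=w(\theta)^\top g(\theta,z)+a(z)+b(\theta),\qquad a\in L^1(Q).$$
Put $\bar w=\mathbb E_\pi w$ and $X=\mathbb E_\pi\|w-\bar w\|+\frac r2\|\bar w\|$. By (B1) and $\|d\|\le r^2$,
$$\|\bar g(\theta)-rHu\|\le5Kr^2,\qquad\|\bar g(\theta)\|\le4Kr.$$
Splitting $w=(w-\bar w)+\bar w$ yields
$$|\mathbb E_\pi w^\top\bar g|\le10K(r+\|m\|)X,\qquad\mathbb E_\pi|w^\top\bar g|\le10K(r+\rho)X\le\kappa X/4.\tag{14}$$

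Draw $\theta,\theta'$ independently from $\pi$. In the difference $F(\theta,Z)-F(\theta',Z)$, the term $a(Z)$ cancels. Apply (B2) and (4) conditionally on $(\theta,\theta')$, and then average. Writing $w'=w(\theta')$, we get
$$\kappa\,\mathbb E\big[\|w-w'\|+r\|w\|\,\|u-u'\|\big]\le4\|F\|_1+2\,\mathbb E_\pi|w^\top\bar g|.$$
By Jensen's inequality and $\|u-m\|\ge1/2$, the left side is at least $\kappa X$. The second bound in (14) thus gives $X\le8\|F\|_1/\kappa$. The first bound then gives
$$|\mathbb E_\pi w^\top\bar g|\le A(r+\|m\|)\,\|F\|_1.$$

This inequality holds for every representation of $F$. Hence $F\mapsto-\mathbb E_\pi w^\top\bar g$ is a well-defined bounded linear functional. By the Hahn–Banach theorem, there is a function $\phi$ with $|\phi|\le A(r+\|m\|)$ such that
$$\mathbb E_{\pi\otimes Q}[\phi F]=-\mathbb E_\pi w^\top\bar g$$
for all such $F$. Varying $a$, $b$ and $w$ separately gives the three identities in (5). The bound on $\phi^2$ follows from (13).

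For measurability, the solutions of (5) with $\phi^2\le2A^2s(\pi)$ form a nonempty closed subset of a fixed weakly compact metrizable ball in $L^2(Q)^\Theta$. Their graph over $\pi$ is closed. The Kuratowski–Ryll-Nardzewski theorem therefore gives a Borel selection. Take a jointly measurable version, and set it to zero on the $Q$-null set of $z$ where a pointwise constraint fails. ∎

**Proof of Lemma 3.2.** Take $H=\mathbb E_Q[f'(x^\top\theta_*)xx^\top]$. Taylor's theorem and Hölder's inequality give (B1).

For $v\ne0$, the event $\{|v^\top x|\le\|v\|/(4L^2)\}$ has probability at most $1/(4L)$. Combined with the probability bounds in (R1) and (R2), this gives a constant $c_0=c_0(L)>0$ such that, for all $a,w,v$,
$$\mathbb E_Q|\xi\,a^\top x|\ge c_0\|a\|,\qquad\mathbb E_Q\big|f'(x^\top\theta_*)\,w^\top x\,v^\top x\big|\ge c_0\|w\|\|v\|.$$
Taking $w=v$ shows that $H\succeq c_0I$.

Now put $a=w-w'$, $v=\theta-\theta'$ and $R=w^\top g(\theta,Z)-w'^\top g(\theta',Z)$. Then $R-\mathbb E[R\mid x]=-\xi\,a^\top x$, and
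$$\mathbb E[R\mid x]=a^\top x\{f(x^\top\theta')-f(x^\top\theta_*)\}+w^\top x\{f(x^\top\theta)-f(x^\top\theta')\}.$$
If $\theta,\theta'$ are within $\kappa$ of $\theta_*$, this differs in $L^1(Q)$ from $f'(x^\top\theta_*)\,w^\top x\,v^\top x$ by at most $C\kappa(\|a\|+\|w\|\|v\|)$. Therefore
$$3\,\mathbb E|R|\ge\mathbb E\big|R-\mathbb E[R\mid x]\big|+\mathbb E\big|\mathbb E[R\mid x]\big|\ge(c_0-C\kappa)\big(\|a\|+\|w\|\|v\|\big).$$
A sufficiently small $\kappa=\kappa(L)$ gives (B2). ∎
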